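\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large Simultaneous Pairwise Rank Tests in Analysis of Covariance with Proportionally Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise ranking of aligned observations extends the Steel--Dwass comparisons to the analysis of covariance. The joint distribution theory of Mansouri and Zhang concerns the global null hypothesis and a fixed number $p$ of covariates. We derive the joint limiting distribution for fixed designs in which $p$ may be a positive fraction of the sample size $N$, under partial null hypotheses and local alternatives. We assume least squares alignment, piecewise smooth scores, smooth errors with four moments, and a hat matrix that is entrywise close to a multiple of the identity. In this regime the alignment error does not vanish, and the scale of the rank statistics depends on the error distribution. Nevertheless, the mean-square error of the rank scores estimates the correct scale, and the limiting correlations are the classical ones. For symmetric errors and scores this gives asymptotic strong control of the familywise error rate. For skewed errors, under a further design condition, we find the bias explicitly. It vanishes for normal covariates, but it can invalidate the tests once $p$ is of order $\sqrt N$. We also show that the pooled scale estimate proposed earlier does not give strong control, and we repair it.
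\end{abstract}

\noindent\textbf{Key Words}: Aligned ranks; Many covariates; Multiple comparisons; Familywise error rate.

\section{Introduction}

The procedure of Steel \cite{steel} and Dwass \cite{dwass}, extended to unequal sample sizes by Critchlow and Fligner \cite{critchlow}, compares $g$ treatments by ranking each pair of samples separately. A comparison is then unaffected by the treatments that do not enter it. As a result the familywise error rate (FWER) is controlled in the strong sense, that is, whichever null hypotheses are true.

Covariates are usually handled by alignment: their estimated effect is subtracted before ranking. The idea is due to Hodges and Lehmann \cite{hl}, and its theory for linear models was developed by Adichie \cite{adichie}, Chiang and Puri \cite{chiang} and Mansouri \cite{mansouri}. Mansouri and Zhang \cite{mz} combined alignment with pairwise ranking. Their main result, Theorem 2, states that under the global null hypothesis the pairwise statistics are asymptotically jointly normal, with correlations determined by the design. These arguments treat the alignment error as a perturbation of order $N^{-1/2}$ and keep the number $p$ of covariates fixed. The recent covariate adjustment of Lou et al.\ \cite{lou} also has fixed $p$. The residual rank tests of Rosenbaum \cite{rosenbaum} do not restrict $p$, but their validity comes from random assignment, which is not assumed here.

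For growing $p$, Huber \cite{huber} and Mammen \cite{mammen89} found that asymmetric errors bias robust estimates. Mammen \cite{mammen96} showed that the bias of the empirical distribution of residuals can exceed its random fluctuation when $p^2/N\to\infty$. Weighted residual processes with diverging $p$ are studied in \cite{tan,hu}, in regimes where the coefficients are estimated consistently. When $p/N$ has a positive limit, the residuals no longer have the law of the errors; see El Karoui and Purdom \cite{ekp}. For this regime Anatolyev \cite{anatolyev} treated the classical tests under asymptotically equal leverages. Lei, Bickel and El Karoui \cite{lei} proved asymptotic normality of smooth, strongly convex M-estimates in fixed designs by means of an inequality of Chatterjee \cite{chatterjee}. We borrow both the equal-leverage condition and this use of Chatterjee's inequality. We know of no earlier limit theorem for aligned rank statistics in fixed designs with proportionally many general covariates.

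The aim of this article is to extend the theorem of \cite{mz} to $p/N\to\kappa\in[0,1)$ and to arbitrary configurations of the treatment effects. Ranks are discontinuous functions of dependent residuals, so the results above do not apply directly. The main step is to show that the rank scores, after a correction lying in the column space of the design, behave like uncorrelated variables with a common variance. The variance is unknown, but the ordinary mean-square error estimates it.

Section 2 defines the tests and explains two changes to the procedure of \cite{mz}. Section 3 gives the limiting distribution and strong control of the FWER. Section 4 verifies the conditions for several designs, shows that the threshold $\sqrt N$ for skewed errors is sharp, and discusses power. Section 5 summarizes the results and their limits. Proofs are in the appendix.

\section{Problem Formulation and Pairwise Tests}

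Partition $\{1,\dots,N\}$ into groups $I_1,\dots,I_g$ of sizes $n_1,\dots,n_g$, and let
\begin{equation}\label{model}
Y_j=\mu_i+x_j\tp\beta+\eps_j,\qquad j\in I_i,\quad i=1,\dots,g .
\end{equation}
The $x_j\in\mathbb R^p$ are nonrandom, and the $\eps_j$ are independent with a common distribution function $F$. The hypotheses are $H_{0,ii'}:\mu_i=\mu_{i'}$, $i<i'$. We keep $g$ and $F$ fixed. The design, including $p$, and the parameters may depend on $N$.

Assume that the design matrix of (\ref{model}) has full column rank. Let $P$ be its hat matrix, $h_j=P_{jj}$ the leverages, $\hat\mu_i$ and $\hat\beta$ the least squares estimates, and $e=(I-P)\eps$ the residual vector. The aligned observations are
\[
Y_j-x_j\tp\hat\beta=\hat\mu_i+e_j,\qquad j\in I_i .
\]
For a pair $i<i'$, let $R_j$ be the rank of the $j$-th aligned observation within the two samples. Let $a_{ii'}$ be the vector of scores $\phi\{R_j/(n_i+n_{i'}+1)\}$. Wilcoxon scores correspond to $\phi(t)=t$.

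In the space of the two samples, let $H_{ii'}$ be the projection onto the span of the constant and the covariates. With $\one_{I_i}$ the indicator of group $i$, put
\[
c_{ii'}=(I-H_{ii'})\one_{I_i},\qquad u_{ii'}=c_{ii'}/\|c_{ii'}\|,\qquad M_{ii'}=I-H_{ii'}-u_{ii'}u_{ii'}\tp .
\]
Let $\nu_{ii'}$ be the rank of $M_{ii'}$, which is $n_i+n_{i'}-p-2$ if the two-sample model has full rank. These vectors and matrices are padded with zeros to dimension $N$. Then
\begin{equation}\label{ident}
u_{ii'}\tp\one=0,\quad u_{ii'}\tp\one_{I_i}=\|c_{ii'}\|,\quad u_{ii'}\tp PY=\|c_{ii'}\|(\hat\mu_i-\hat\mu_{i'}),\quad M_{ii'}P=0 .
\end{equation}
The test statistic is
\begin{equation}\label{T}
T_{ii'}=u_{ii'}\tp a_{ii'}/\hat\sigma_{ii'},\qquad \hat\sigma_{ii'}^2=\|M_{ii'}a_{ii'}\|^2/\nu_{ii'} .
\end{equation}
A pooled scale may be used instead. Let $\tilde a_{ii'}$ be the scores obtained by pairwise ranking of the residuals $e_j$, and put
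\[
\tilde\sigma^2=\sum_{i<i'}\|M_{ii'}\tilde a_{ii'}\|^2\Big/\sum_{i<i'}\nu_{ii'} .
\]
All results below also hold with $\tilde\sigma$ in place of $\hat\sigma_{ii'}$ in (\ref{T}).

Let $C_N$ be the matrix with entries $u_{ii'}\tp u_{rr'}$. Its limit is the correlation matrix in Theorem 2 of \cite{mz}. The two-sided procedure rejects $H_{0,ii'}$ when $|T_{ii'}|$ exceeds the upper $\alpha$ quantile of the maximum modulus of a $N(0,C_N)$ vector. The one-sided procedure omits the absolute values.

The contrasts $c_{ii'}$ and the mean-square errors are those of \cite{mz}. We make two changes. First, $\beta$ is estimated in the full model, because an estimate that ignores the groups can be inconsistent when some effects differ. Second, the pooled scale is computed from $\tilde a_{ii'}$ rather than $a_{ii'}$, for the reason given in Section \ref{oneway}.

\subsection{Treatments versus Control}

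If group $g$ is a control, use the statistics $T_{ig}$, $i<g$, with quantiles computed from the corresponding submatrix of $C_N$.

\subsection{One-Way Layouts}\label{oneway}

Without covariates, (\ref{T}) is a studentized Steel--Dwass statistic. Already in this case, pooling the $\hat\sigma^2_{ii'}$ as in \cite{mz} does not give strong control.

Take three groups of equal size, Wilcoxon scores, and a smooth $F$ supported on a bounded interval. Let $\mu_1=\mu_2$, and let $\mu_3-\mu_1$ exceed the length of the interval. Then $\hat\sigma_{12}^2\to1/12$. The other two pairs of samples are completely separated, so $\hat\sigma_{13}^2$ and $\hat\sigma_{23}^2$ tend to $1/48$. The pooled estimate tends to $1/24$, and the statistic for the true hypothesis $H_{0,12}$ converges to $N(0,2)$. At $\alpha=0.05$ the critical value is $2.344$, and the limiting FWER is about $0.097$. Thus the corollary on strong control in \cite{mz} fails as stated.

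\section{Asymptotic Distribution of the Test Statistics}

We use the following conditions.
\begin{itemize}
\item[(C1)] $F$ has a finite fourth moment and an absolutely continuous density $f$ with $\int f'^2<\infty$. The function $\phi$ is nonconstant, continuous and piecewise continuously differentiable on the closed interval $[0,1]$.
\item[(C2)] For some $\kappa\in[0,1)$, $\ \eta_N=\max_{j,l}|(P-\kappa I)_{jl}|\to0$.
\item[(C3)] For every pair, $\liminf\|c_{ii'}\|^2/N>0$, $\ \liminf\nu_{ii'}/N>0$ and $\|u_{ii'}\|_\infty\to0$.
\end{itemize}
The smoothness required of $f$ is weaker than finite Fisher information. Wilcoxon scores and Winsorized normal scores satisfy (C1). Condition (C2) implies $p/N\to\kappa$. For $\kappa=0$ it says only that the largest leverage tends to zero.

Shifting all $\mu_i$ by a constant, we take $E\eps_j=0$. Write $\sigma^2,\lambda_3,\lambda_4$ for the cumulants of $F$ of orders two to four. Let $\eps_0\sim F$ and $Z\sim N(0,1)$ be independent, and let $G_y$, $0\le y<1$, be the distribution function of $(1-y)\eps_0+\sigma\sqrt{y(1-y)}\,Z$. Denote this variable by $e_*$ when $y=\kappa$, and define
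\begin{equation}\label{tau}
G=G_\kappa,\quad \psi=\phi\circ G,\quad \gamma=E\psi'(e_*),\quad \tau^2=\Var\{\psi(e_*)+\gamma(\eps_0-e_*)\}.
\end{equation}
If $\kappa\gamma=0$, then $\tau^2$ is the usual score variance $\sigma_\phi^2=\int_0^1\phi^2-(\int_0^1\phi)^2$. Otherwise $\tau^2$ is still positive, since $(\eps_0,e_*)$ has a joint density. Applying functions to vectors coordinatewise, put
\[
\omega=\psi(e)+\gamma P\eps .
\]

\begin{theorem}\label{th1}
Assume (C1)--(C3). Then $\tilde\sigma^2\to\tau^2$ in probability. For each pair with $\sqrt N(\mu_i-\mu_{i'})$ bounded, $\hat\sigma_{ii'}^2\to\tau^2$ in probability and
\[
u_{ii'}\tp a_{ii'}=u_{ii'}\tp(\omega-E\omega)+\gamma\|c_{ii'}\|(\mu_i-\mu_{i'})+b^*_{ii'}+o_p(1),
\]
where the constants $b^*_{ii'}$ depend only on $F$, $\phi$ and the design.
\end{theorem}

To state the joint limit, let $Q$ be the matrix with zero diagonal and off-diagonal entries $P_{jl}^2$. Put $\kappa_N=(p+g)/N$ and
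\[
d_j=\sum_{l\ne j}P_{jl}^3,\qquad \Omega_N^2=\sum_j(h_j-\kappa_N)^2+\sum_{j\ne l}P_{jl}^4 .
\]
We require one of two further conditions. The first is a symmetry condition, and the second concerns only the design.
\begin{itemize}
\item[(S)] $F$ is symmetric and $\phi(t)+\phi(1-t)$ is constant.
\item[(D)] $\Omega_N$ is bounded, and $\|Qu_{ii'}\|\to0$ for every pair.
\end{itemize}
Under (S) put $b_{ii'}=0$. Otherwise put
\begin{equation}\label{bias}
b_{ii'}=A_1u_{ii'}\tp h+A_2u_{ii'}\tp d,\qquad A_1=-\int\psi'\dot G,\qquad A_2=-\frac{\lambda_3}{6}\int\psi'G''' .
\end{equation}
Here $\dot G$ is the derivative of $G_y$ with respect to $y$ at $y=\kappa$. When $\kappa=0$ we set $A_2=0$, and $\dot G(x)=xf(x)+\sigma^2f'(x)/2$.

\begin{theorem}\label{th2}
Assume (C1)--(C3) and either (S) or (D), and suppose that $C_N\to C$. Let $\mathcal A$ be any fixed set of pairs for which $\sqrt N(\mu_i-\mu_{i'})$ is bounded. The other differences and $\beta$ are arbitrary. Then
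\[
\left(T_{ii'}-\frac{\gamma\|c_{ii'}\|(\mu_i-\mu_{i'})+b_{ii'}}{\tau}\right)_{(i,i')\in\mathcal A}\ \xrightarrow{D}\ N(0,C_{\mathcal A}),
\]
where $C_{\mathcal A}$ is the corresponding submatrix of $C$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (C1)--(C3). Assume either (S), or (D) together with $b_{ii'}\to0$ for every pair. Then the one-sided and two-sided procedures, for all pairs or for treatments versus control, satisfy
\[
\sup_{\mu,\beta}\ \mathrm{FWER}\longrightarrow\alpha .
\]
\end{corollary}

Note that $b_{ii'}\to0$ for every $F$ and $\phi$ if $u_{ii'}\tp h\to0$ and $u_{ii'}\tp d\to0$. These quantities, like those in (C2), (C3) and (D), can be computed before the responses are observed.

Under the global null hypothesis, both theorems also cover the statistic of \cite{mz} as originally defined, with least squares alignment in the reduced model and the original pooled scale. In that case the conditions are imposed on the hat matrix of the constant and the covariates, in place of $P$.

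\section{Study of Level and Power}

The next result describes the range of designs covered.

\begin{proposition}\label{prop}
Assume (C1).
\begin{itemize}
\item[(a)] Suppose that (C3) holds and $\max_jh_j\to0$. Under (S), the conclusion of Corollary \ref{cor} holds with no further restriction on $p$. Without (S), it holds if $\sum_jh_j^2\to0$. In particular it holds if $\max_jh_j=O\{(p+g)/N\}$ and $p=o(\sqrt N)$.
\item[(b)] Let the $x_j$ be independent normal vectors, independent of the errors, with a common nonsingular covariance matrix. Their means may differ between groups, with bounded Mahalanobis distances. Suppose that $p/N\to\kappa$, $\liminf n_i/N>0$ and $\limsup p/(n_i+n_{i'})<1$ for all pairs. Then, with or without (S), the conclusion of Corollary \ref{cor} holds conditionally on the covariates, in probability.
\item[(c)] There are designs with $g=2$, satisfying (C3) and $\max_jh_j=O(p/N)$, and an $F$ with finite Fisher information, for which the following holds. If $\mu_1=\mu_2$ and $p/\sqrt N\to t\in(0,\infty)$, then with Wilcoxon scores
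\[
T_{12}\xrightarrow{D}N\big(9\sqrt3\,t/80,\ 1\big).
\]
\end{itemize}
\end{proposition}

Part (a) includes designs with fixed $p$, since then $\sum_jh_j^2\le(p+g)\max_jh_j$. Part (b) allows $p$ to be any fixed proportion, below one, of the smallest two-sample size. Part (c) shows that $o(\sqrt N)$ in (a) cannot be replaced by $O(\sqrt N)$. In that example the full and reduced models give the same $\hat\beta$, so the failure applies to the statistic of \cite{mz} itself.

Theorem \ref{th2} also gives the local power. The least squares statistic in the two-sample model has noncentrality $\|c_{ii'}\|(\mu_i-\mu_{i'})/\sigma$. When $b_{ii'}\to0$, the Pitman efficiency of $T_{ii'}$ relative to it is therefore $\sigma^2\gamma^2/\tau^2$. For normal errors and Wilcoxon scores, $e_*$ and $\eps_0-e_*$ are independent, and (\ref{tau}) gives
\[
\tau^2=\frac1{12}+\frac{\kappa}{4\pi(1-\kappa)},\qquad \frac{\sigma^2\gamma^2}{\tau^2}=\frac1{\kappa+(1-\kappa)\pi/3}.
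\]
So the traditional standardization by $\sigma_\phi^2=1/12$ is anti-conservative for every $\kappa>0$.

\section{Concluding Remarks and Summary}

The joint normal limit of the pairwise aligned rank statistics, with its classical correlation matrix, extends from fixed $p$ to $p$ proportional to $N$. With alignment in the full model and a suitable scale estimate, it yields asymptotic strong control of the FWER. Skewed errors contribute the bias (\ref{bias}), which can matter from $p\asymp\sqrt N$ onward.

The wider range of $p$ has a cost. For fixed $p$, the theorem of \cite{mz} is stated for any $\sqrt N$-consistent alignment and any square integrable score function. Our results need least squares alignment, four moments and bounded scores, so they do not cover Cauchy errors or untruncated normal scores. Condition (C2) excludes designs with many small blocks and designs whose leverages remain unequal in the limit. We leave these cases open.

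\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

Conditions (C1)--(C3) are in force, $N$ is large, and $K$ denotes constants not depending on $N$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the norm of $L^2(dx)$, and $\widehat W(t)=\int\exp(\ii tx)W(x)\,dx$. Under (S) we center $\phi$, so that $\psi$ is odd.

Put $m_j=1-h_j$ and $B=\operatorname{diag}(h)-P$. Then $e_j=m_j\eps_j+(B\eps)_j$, and the two terms are independent. We have $\|B\|\le1$, $Q_{jl}=B_{jl}^2$ and $\|Q\|\le\max_jh_j$. Every row of $Q$ has norm at most $\eta_N$. Since $P^2=P$,
\begin{equation}\label{B2}
(B^2)_{jj}=h_j(1-h_j),\qquad (B^2)_{jl}=(h_j+h_l-1)B_{jl}\quad(j\ne l).
\end{equation}

Let $\chi$ be the characteristic function of $F$. The density $f$ is bounded, and Plancherel's theorem shows that $\chi$, $t\chi(t)$ and $\chi'$ are in $L^2$. Hence $\chi\in L^1$. Let $F_j$ be the distribution function of $e_j$. Its characteristic function is
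\[
\chi_j(t)=\chi(m_jt)\pi_j(t),\qquad \pi_j(t)=\prod_l\chi(tB_{jl}).
\]
By (C2) and (\ref{B2}), $\pi_j(t)\to\pi_*(t)=\exp\{-\sigma^2\kappa(1-\kappa)t^2/2\}$, uniformly in $j$ and locally uniformly in $t$. So $\chi_j$ converges in $L^1$ to the characteristic function $\chi_*$ of $e_*$. By Fourier inversion and Scheff\'e's lemma,
\begin{equation}\label{dens}
F_j'\to G'\quad\text{in } L^\infty,\ L^1\text{ and }L^2,\text{ uniformly in }j .
\end{equation}
The density $G'$ is bounded and uniformly continuous. Thus $\psi$ is Lipschitz and $\psi'\in L^2$.

We use two standard inequalities \cite{blm}. The Efron--Stein inequality gives $\Var\Phi\le\sum_lE|\Phi-\Phi_l|^2$ if $\Phi$ is a function of independent variables and $\Phi_l$ does not involve the $l$-th one. Gaussian concentration bounds the second and fourth central moments of an $L$-Lipschitz function of a standard normal vector by $KL^2$ and $KL^4$.

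\begin{lemma}\label{l1}
Let $L$ be a real $N\times N$ matrix with $\|L\|\le1$. Let $k$ be a complex function whose first three derivatives are bounded, let $w\in\mathbb C^N$, and put $\Phi(y)=w\tp k(Ly)$.
\begin{itemize}
\item[(a)] $\Var\Phi(\eps)\le K(\|k'\|_\infty^2+\|k''\|_\infty^2)\|w\|^2$, where $K$ depends only on $F$.
\item[(b)] Let $(\eps_j,\tilde\eps_j)$ be independent, identically distributed pairs with $E\tilde\eps_1=0$ and $E(\eps_1-\tilde\eps_1)^4\le\delta^4\le1$. Then $\Var\{\Phi(\eps)-\Phi(\tilde\eps)\}\le\rho(\delta)\|w\|^2$, where $\rho$ depends only on $k$ and $F$, and $\rho(\delta)\to0$ as $\delta\to0$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Let $\eps^{(l)}$ be $\eps$ with its $l$-th coordinate set to zero. Then $D_l=\partial_l\Phi(\eps^{(l)})$ is independent of $\eps_l$. By Taylor's formula,
\begin{align*}
\Phi(\eps)-\Phi(\eps^{(l)})&=\eps_lD_l+\eps_l^2\sum_jw_jL_{jl}^2\Theta_{jl},\\
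D_l&=\partial_l\Phi(\eps)-\eps_l\sum_jw_jL_{jl}^2\Theta^*_{jl}.
\end{align*}
Here $\Theta_{jl}=\int_0^1(1-y)k''\{(L\eps^{(l)})_j+yL_{jl}\eps_l\}\,dy$, and $\Theta^*_{jl}$ is the same integral without the factor $1-y$. We have $\|\nabla\Phi\|\le\|k'\|_\infty\|w\|$. The matrix $(L_{jl}^2)$ has row and column sums at most one, so $\sum_l(\sum_j|w_j|L_{jl}^2)^2\le\|w\|^2$. Part (a) now follows from the Efron--Stein inequality.

For (b), mark the corresponding quantities for $\tilde\eps$ with a tilde. The differences $\Theta_{jl}-\tilde\Theta_{jl}$ and $\Theta^*_{jl}-\tilde\Theta^*_{jl}$ are bounded and have mean square at most $K\delta^2$. Splitting according to whether $|\eps_l|\le\delta^{-1/4}$, we obtain
\[
E|\eps_l^2\Theta_{jl}-\tilde\eps_l^2\tilde\Theta_{jl}|^2+E|\eps_l\Theta^*_{jl}-\tilde\eps_l\tilde\Theta^*_{jl}|^2\le\rho_1(\delta),
\]
where $\rho_1(\delta)\to0$ and $\rho_1$ depends only on $k$ and $F$. Also $E\|\nabla\Phi(\eps)-\nabla\Phi(\tilde\eps)\|^2\le K\delta^2\|w\|^2$. Therefore $\sum_lE|D_l-\tilde D_l|^2\le K(\delta^2+\rho_1(\delta))\|w\|^2$. By independence,
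\[
E|\eps_lD_l-\tilde\eps_l\tilde D_l|^2\le2\sigma^2E|D_l-\tilde D_l|^2+2\delta^2E|\tilde D_l|^2 .
\]
Subtract the two Taylor expansions and apply the Efron--Stein inequality to the independent pairs. \hfill$\Box$

\begin{lemma}\label{l2}
For real $w$ with $\|w\|\le1$, let $W_w(x)=\sum_jw_j\{1(e_j\le x)-F_j(x)\}$. Uniformly in $w$ and large $N$,
\[
E\|W_w\|_2^2\le K,\qquad E\int_{|t|>t_0}|\widehat W_w(t)|^2dt\to0\quad\text{as }t_0\to\infty .
\]
Consequently, for every Lipschitz $k$ with $k'\in L^2$,
\begin{equation}\label{H1}
\Var\{w\tp k(e)\}\le K\|k'\|_2^2 .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} We have $\widehat W_w(t)=(\ii/t)\sum_jw_j\{\exp(\ii te_j)-\chi_j(t)\}$. Lemma \ref{l1}(a) gives $E|\widehat W_w(t)|^2\le K$ for $|t|\le1$. For larger $|t|$ write
\[
\exp(\ii te_j)-\chi_j(t)=\xi_j+\chi(m_jt)\big[\exp\{\ii t(B\eps)_j\}-\pi_j(t)\big],
\]
where $\xi_j=\{\exp(\ii tm_j\eps_j)-\chi(m_jt)\}\exp\{\ii t(B\eps)_j\}$. By Lemma \ref{l1}(a) with $L=B$, the second terms contribute at most $K(1+t^2)\sum_jw_j^2|\chi(m_jt)|^2$ to $E|\widehat W_w(t)|^2$. This is integrable, with uniformly small tails.

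Next, $E|\xi_j|^2\le1$. For $j\ne l$, the expectation $E\xi_j\bar\xi_l$ factors over the errors. The factor belonging to $\eps_j$ is $\chi\{t(m_j-B_{jl})\}-\chi(m_jt)\chi(-tB_{jl})$. Its modulus is at most $|tB_{jl}|k_{jl}(t)$, where
\[
k_{jl}(t)=\int_0^1|\chi'\{t(m_j-yB_{jl})\}|\,dy+\sigma|\chi(m_jt)| .
\]
The factor belonging to $\eps_l$ is bounded in the same way, and the others have modulus at most one. Hence
\[
t^{-2}E\Big|\sum_jw_j\xi_j\Big|^2\le t^{-2}+\sum_{j\ne l}|w_jw_l|\,Q_{jl}\,k_{jl}(t)k_{lj}(t).
\]
The numbers $m_j-yB_{jl}$ stay away from zero, and $\chi,\chi'\in L^2$. By Minkowski's inequality, the $k_{jl}$ have uniformly bounded $L^2$ norms and uniformly small $L^2$ tails. Since $\sum|w_jw_l|Q_{jl}\le1$, both bounds follow. Finally, $w\tp\{k(e)-Ek(e)\}=-\int k'W_w$, which gives (\ref{H1}). \hfill$\Box$

\begin{lemma}\label{l3}
Let $w=w_N$ be real vectors of bounded norm. If (S) holds or $\|Qw\|\to0$, then $\Var(w\tp\omega)-\tau^2\|w\|^2\to0$.
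\end{lemma}

\noindent\textit{Proof.} Let $k'$ be the part of $\psi'$ with frequencies $1/t_0\le|t|\le t_0$. It has a real primitive
\begin{equation}\label{band}
k(x)=\int\exp(\ii tx)\varrho(t)\,dt ,
\end{equation}
with $\varrho$ integrable and supported in $[-t_0,t_0]$. All derivatives of $k$ are bounded, and under (S) $\varrho$ is odd. Define $\gamma_k,\tau_k,\omega_k$ with $k$ in place of $\psi$. As $t_0\to\infty$ we have $\|k'-\psi'\|_2\to0$, so $\gamma_k\to\gamma$ and $\tau_k\to\tau$. By (\ref{H1}), $\Var\{w\tp(\omega-\omega_k)\}\to0$ uniformly in $N$. It therefore suffices to prove the lemma for $k$. For matrices, $o(1)$ below refers to the operator norm, uniformly in $|s|,|t|\le t_0$.

The function $\Lambda=\log\chi$ is $C^4$ near zero. Writing the left side below as $\int_0^x\int_0^y\Lambda''(x'+y')\,dy'dx'$, we find, as $x,y\to0$,
\begin{align*}
\Lambda(x+y)-\Lambda(x)-\Lambda(y)&=y\Lambda'(x)+x\Lambda'(y)+\sigma^2xy+x^2y^2\{\lambda_4/4+o(1)\},\\
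\Lambda'(x)&=-\sigma^2x-\ii\lambda_3x^2/2+O(|x|^3).
\end{align*}
Put $x=sB_{jr}$ and $y=tB_{lr}$ in the first line, and sum over $r$. A matrix with entries $O(|B_{jr}|^3)$ has norm $O(\eta_N)$, and one with entries uniformly $o(1)(Q^2)_{jl}$ has norm $o(1)$. So the sums form the matrix $-\sigma^2stB^2+\mathcal E$, where
\[
\mathcal E=-\tfrac{\ii}{2}\lambda_3st(sQB+tBQ)+\tfrac14\lambda_4s^2t^2Q^2+o(1).
\]
The rows of $QB$ and $Q^2$, and the columns of $BQ$, have norm at most $\eta_N$. In particular $\max_{j,l}|\mathcal E_{jl}|\to0$. By the Cauchy--Schwarz inequality, the norm of a matrix $(|U_{jl}V_{jl}|)$ is at most the largest row norm of $U$ times the largest column norm of $V$. Hence
\begin{equation}\label{had}
(|\mathcal E_{jl}|^2)=o(1),\qquad(|\mathcal E_{jl}B_{jl}|)=o(1),\qquad(|B_{jl}|^3)=o(1).
\end{equation}

For $j\ne l$, independence of the errors and (\ref{B2}) give the exact formula
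\[
E\exp(\ii se_j+\ii te_l)=\pi_j(s)\pi_l(t)J_{jl}(B_{jl})\exp(\mathcal E_{jl}),
\]
where
\[
J_{jl}(y)=\frac{\chi(m_js+ty)\chi(m_lt+sy)}{\chi(ty)\chi(sy)}\exp\{-\sigma^2st(h_j+h_l-1)y\}.
\]
Also $\chi_j(s)\chi_l(t)=\pi_j(s)\pi_l(t)J_{jl}(0)$. Expand to second order in $B_{jl}$ and to first order in $\mathcal E_{jl}$. The remainder is $o(1)$ by (\ref{had}). Each coefficient is a finite sum of products of a function of $j$ and a function of $l$, and these functions converge uniformly. Replacing them by their limits therefore costs $o(1)$. Let $J$ be $J_{jl}$ with $h_j=h_l=\kappa$. The matrix with entries $E\exp(\ii se_j+\ii te_l)-\chi_j(s)\chi_l(t)$ is then
\begin{equation}\label{covchar}
\{\chi_*(s+t)-\chi_*(s)\chi_*(t)\}I+\pi_*(s)\pi_*(t)\{J'(0)B+\tfrac12J''(0)Q+J(0)\mathcal E\}+o(1).
\end{equation}

With $m=1-\kappa$,
\[
J'(0)=t\chi'(ms)\chi(mt)+s\chi(ms)\chi'(mt)-(2\kappa-1)\sigma^2st\chi(ms)\chi(mt).
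\]
Put $\theta=E\eps_0k(e_*)$. Then $\int\ii t\chi_*(t)\varrho(t)\,dt=\gamma_k$ and $\int\pi_*(t)\chi'(mt)\varrho(t)\,dt=\ii\theta$. Integrating (\ref{covchar}) against $\varrho(s)\varrho(t)$ gives
\[
\Cov k(e)=\Var\{k(e_*)\}I+\{2\theta\gamma_k+(2\kappa-1)\sigma^2\gamma_k^2\}B+\mathcal Q_1+o(1).
\]
Here $\mathcal Q_1$ is a fixed linear combination of $Q$, $Q^2$, $QB$ and $BQ$. Under (S), $\lambda_3=0$ and $\chi$ is even, so changing $s$ to $-s$ changes $J(y)$ to $J(-y)$. The coefficients of $Q$ and $Q^2$ in (\ref{covchar}) are then even in $s$. As $\varrho$ is odd, $\mathcal Q_1=0$.

Similarly, $E\eps_l\exp(\ii se_j)=-\ii\chi_j(s)\Lambda'(sB_{jl})$ for $l\ne j$. Hence
\[
\Cov\{k(e),\eps\}=\theta I+\sigma^2\gamma_kB+\mathcal Q_2+o(1),
\]
where $\mathcal Q_2$ is a fixed multiple of $\lambda_3Q$. Now combine the two covariance formulas, using $B=\kappa I-P+o(1)$ and $P^2=P$. The coefficient of $P$ in $\Cov\omega_k$ is
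\[
-2\theta\gamma_k-(2\kappa-1)\sigma^2\gamma_k^2+2\gamma_k\{\theta+(\kappa-1)\sigma^2\gamma_k\}+\sigma^2\gamma_k^2=0 .
\]
The coefficient of $I$ is $\Var k(e_*)+\kappa\{2\theta\gamma_k+(2\kappa-1)\sigma^2\gamma_k^2\}$. This equals $\tau_k^2$, because Gaussian integration by parts gives $\Cov\{k(e_*),\eps_0-e_*\}=\kappa\theta-\kappa(1-\kappa)\sigma^2\gamma_k$, and $\Var(\eps_0-e_*)=\kappa\sigma^2$. Thus
\[
\Cov\omega_k=\tau_k^2I+\mathcal Q_1+\gamma_k(\mathcal Q_2P+P\mathcal Q_2)+o(1).
\]
The middle terms vanish under (S). In general each has $Q$ as its first or last factor, so its quadratic form in $w$ is $O(\|Qw\|)$. \hfill$\Box$

\begin{lemma}\label{l4}
If $\|w\|$ is bounded, $\|w\|_\infty\to0$ and $\Var(w\tp\omega)\to v$, then $w\tp(\omega-E\omega)\xrightarrow{D}N(0,v)$.
\end{lemma}

\noindent\textit{Proof.} Represent $\eps_j$ as a fixed function of a standard normal variable $Z_j$, with the $Z_j$ independent. Smooth compactly supported functions are dense in $L^4$ of the normal law. So for each $\delta>0$ there is a function $\Upsilon$, with bounded first and second derivatives, such that $\tilde\eps_j=\Upsilon(Z_j)$ satisfies the hypotheses of Lemma \ref{l1}(b).

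Take $k$ as in (\ref{band}). By the Lindeberg theorem, $Ek'\{((I-P)\tilde\eps)_j\}$ converges uniformly in $j$ to a constant $\tilde\gamma$, and $|\tilde\gamma-\gamma_k|\le\sup|k''|\,\delta$. Put
\[
\Phi(y)=w\tp[k\{(I-P)y\}+\tilde\gamma Py].
\]
By (\ref{H1}) and Lemma \ref{l1}(b), $\Var\{w\tp\omega-\Phi(\tilde\eps)\}$ can be made arbitrarily small, uniformly in $N$, by choosing first $t_0$ and then $\delta$. It remains to show that $\Phi(\tilde\eps)$, once centered, is asymptotically normal along any subsequence on which its variance has a positive limit.

Theorem 2.2 of \cite{chatterjee} applies to a $C^2$ function of such variables $\tilde\eps_j$ that has a finite fourth moment. It bounds the total variation distance to the normal law with the same mean and variance by
\[
\frac{K_\Upsilon}{\Var\Phi}\Big\{\Big(E\sum_l|\partial_l\Phi|^4\Big)^{1/2}+\big(E\|\nabla\Phi\|^4\,E\|\nabla^2\Phi\|^4\big)^{1/4}\Big\}.
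\]
Here $\|\nabla^2\Phi\|\le K\|w\|_\infty$, and
\[
\nabla\Phi(y)=(I-P)\operatorname{diag}(w)\big[k'\{(I-P)y\}-\tilde\gamma\one\big]+\tilde\gamma w
\]
has bounded norm. By the choice of $\tilde\gamma$, $\|E\nabla\Phi-\tilde\gamma w\|\to0$, so $\sum_l|E\partial_l\Phi|^4\to0$. As a function of $(Z_j)$, the variable $\partial_l\Phi(\tilde\eps)$ is Lipschitz with constant $L_l=K\{\sum_j(I-P)_{lj}^2w_j^2\}^{1/2}$. We have $\max_lL_l\le K\|w\|_\infty$ and $\sum_lL_l^2\le K$. Gaussian concentration gives $\sum_lE|\partial_l\Phi-E\partial_l\Phi|^4\to0$. The bound therefore tends to zero. \hfill$\Box$

\medskip
From here to the end of the proof of Theorem \ref{th1}, fix a pair and drop its subscripts. Put $n=n_i+n_{i'}$, and let sums over $j$ run over the two samples. By (C3), $n$ is of order $N$. Let $\bar F=n^{-1}\sum_jF_j$ and $\bar\psi=\phi\circ\bar F$. By (\ref{dens}) and dominated convergence,
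\begin{equation}\label{psibar}
\|\bar\psi-\psi\|_\infty+\|\bar\psi'-\psi'\|_2\to0 .
\end{equation}

\begin{lemma}\label{l5}
Let $\Delta$ be any random variable of order $O_p(N^{-1/2})$ such that the numbers $z_j=e_j+\Delta1(j\in I_i)$ are almost surely distinct. Let $a$ be the vector of scores of their ranks $R_j$. Then
\[
\sum_j\{a_j-\psi(e_j)\}^2=o_p(N),\qquad u\tp a=u\tp\bar\psi(e)+\gamma\|c\|\Delta+o_p(1).
\]
\end{lemma}

\noindent\textit{Proof.} Let $\hat F$ be the empirical distribution function of the $z_j$, and put $\zeta=\sqrt n(\hat F-\bar F)$. With $w=n^{-1/2}\one_{I_i}$ and $w'=n^{-1/2}\one_{I_{i'}}$,
\[
\zeta(x)=W_w(x-\Delta)+W_{w'}(x)+n^{-1/2}\sum_{j\in I_i}\{F_j(x-\Delta)-F_j(x)\}.
\]
Hence $|\widehat\zeta(t)|\le|\widehat W_w(t)|+|\widehat W_{w'}(t)|+|\Delta|n^{-1/2}\sum_j|\chi(m_jt)|$.

Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0$ is the part with frequencies $|t|\le t_0$. By Lemma \ref{l2}, $\|\zeta\|_2=O_p(1)$, and $\|\zeta_1\|_2\to0$ in probability as $t_0\to\infty$, uniformly in large $N$. For fixed $t_0$, the function $\zeta_0$ vanishes at infinity, and $\|\zeta_0\|_\infty+\|\zeta_0'\|_\infty=O_p(1)$.

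We need to bound $\zeta_1$ at the random points $z_j$. It vanishes at $\pm\infty$, jumps by $n^{-1/2}$ at each $z_j$, and has derivative $-\sqrt n\bar F'-\zeta_0'$ elsewhere. The total increment of $\zeta_1^3$ is zero, so
\[
\sum_j\big[\zeta_1(z_j)^3-\{\zeta_1(z_j)-n^{-1/2}\}^3\big]=3\int\zeta_1^2(\sqrt n\bar F'+\zeta_0')\,dx .
\]
Since $x^3-(x-y)^3\ge3x^2y/4$ for $y>0$, it follows that
\begin{equation}\label{transfer}
n^{-1}\sum_j\zeta_1(z_j)^2\le4\big(\|\bar F'\|_\infty+n^{-1/2}\|\zeta_0'\|_\infty\big)\|\zeta_1\|_2^2 .
\end{equation}

Put $y_j=\sqrt n\{R_j/(n+1)-\bar F(e_j)\}$. As $R_j=n\hat F(z_j)$, we get from (\ref{dens}), for fixed $t_0$ and uniformly in $j$,
\begin{equation}\label{yj}
y_j=\zeta_0(e_j)+\sqrt n\Delta G'(e_j)1(j\in I_i)+\zeta_1(z_j)+o_p(1).
\end{equation}
In particular $n^{-1}\sum_jy_j^2=O_p(1)$. Now $a_j-\bar\psi(e_j)=n^{-1/2}\phi_j^*y_j$, where $\phi_j^*$ is a bounded difference quotient of $\phi$. With (\ref{psibar}), this proves the first assertion.

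For each $\delta>0$, all but $O_p(1)$ of the $|y_j|/\sqrt n$ are below $\delta$. The expected proportion of the $G(e_j)$ within $2\delta$ of a break point of $\phi$ is $O(\delta)+o(1)$. Therefore $n^{-1}\sum_j\{\phi_j^*-\phi'(G(e_j))\}^2\to0$ in probability. The first two terms of (\ref{yj}) are uniformly $O_p(1)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{lin}
u\tp\{a-\bar\psi(e)\}=n^{-1/2}\sum_ju_j\phi'(G(e_j))\zeta_0(e_j)+\Delta\sum_{j\in I_i}u_j\psi'(e_j)+\mathcal R+o_p(1).
\end{equation}
Here $\mathcal R^2$ is at most $K$ times the left side of (\ref{transfer}).

For any bounded measurable $k$ and any nonrandom $w$ with $\|w\|\le1$,
\begin{equation}\label{lln}
n^{-1/2}\sum_jw_j\{k(e_j)-Ek(e_*)\}\to0\quad\text{in mean square}.
\end{equation}
For smooth compactly supported $k$ this follows from Lemma \ref{l1}(a) and (\ref{dens}). The general case follows by approximation in $L^2(G)$, using (\ref{dens}) and the Cauchy--Schwarz inequality.

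By (\ref{lln}) and (\ref{ident}), the second term of (\ref{lin}) is $\gamma\|c\|\Delta+o_p(1)$. By Fourier inversion, the first term has modulus at most
\[
K\|\zeta\|_2\Big(\int_{-t_0}^{t_0}\Big|n^{-1/2}\sum_ju_j\phi'(G(e_j))\exp(-\ii te_j)\Big|^2dt\Big)^{1/2}.
\]
The integrand is bounded, and its mean tends to zero by (\ref{lln}) and $\sum_ju_j=0$. So this term is $o_p(1)$. Let $N\to\infty$ and then $t_0\to\infty$, using (\ref{transfer}) for $\mathcal R$. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem \ref{th1}.} Put $\Delta=\hat\mu_i-\hat\mu_{i'}$. The linear estimate $u\tp Y/\|c\|$ is unbiased for $\mu_i-\mu_{i'}$. By the Gauss--Markov theorem, $\Var\Delta\le\sigma^2/\|c\|^2=O(1/N)$. Each difference $z_j-z_l$, $j\ne l$, is an affine function of $\eps$ in which the coefficient of $\eps_j$ tends uniformly to $1-\kappa$. So there are almost surely no ties, and Lemma \ref{l5} applies to $a$. With $\Delta=0$ it applies to $\tilde a$.

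By (\ref{ident}), $\|c\|\Delta=\|c\|(\mu_i-\mu_{i'})+u\tp P\eps$. By (\ref{H1}) and (\ref{psibar}),
\[
u\tp\bar\psi(e)=u\tp\{\psi(e)-E\psi(e)\}+u\tp E\bar\psi(e)+o_p(1).
\]
This proves the representation, with $b^*=u\tp E\bar\psi(e)$.

For the scale estimates, the first assertion of Lemma \ref{l5} and (C3) show that it suffices to prove $\|M\psi(e)\|^2/\nu\to\tau^2$ in probability. Since $MP=0$, we have $M\psi(e)=M\omega$. Let $w_1,\dots,w_\nu$ be an orthonormal basis of the range of $M$. Then
\[
E\|M\psi(e)\|^2=\sum_r\Var(w_r\tp\omega)+\|ME\psi(e)\|^2 .
\]
The last term is $o(N)$ by (\ref{dens}) and $M\one=0$. Since $\sum_r\|Qw_r\|^2\le\operatorname{tr}Q^2\le N\eta_N^2$, all but $N\eta_N$ of the $w_r$ satisfy $\|Qw_r\|^2\le\eta_N$. For these, the variances converge uniformly to $\tau^2$, by Lemma \ref{l3} applied to the worst such vector for each $N$. The remaining variances are bounded by (\ref{H1}). Hence $E\|M\psi(e)\|^2=\nu\tau^2+o(N)$.

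Finally, $\Phi(y)=\|M\psi\{(I-P)y\}\|$ is $K$-Lipschitz. With $\tilde\eps$ as in Lemma \ref{l4}, $E\{\Phi(\eps)-\Phi(\tilde\eps)\}^2\le K\delta^2N$, and $\Var\Phi(\tilde\eps)$ is bounded by Gaussian concentration. As $\delta$ is arbitrary, $\Var\Phi(\eps)=o(N)$. This completes the proof. \hfill$\Box$

\begin{lemma}\label{l6}
Let $r_j^2=\sum_lB_{jl}^4$. In $L^2(dx)$, uniformly in $j$,
\[
F_j-G_{\kappa_N}=(h_j-\kappa_N)\dot G+\tfrac16\lambda_3d_jG'''+o(|h_j-\kappa_N|+r_j),
\]
where the term in $G'''$ is omitted if $\kappa=0$.
\end{lemma}

\noindent\textit{Proof.} The Fourier transform of a difference of two of these distribution functions is $\ii/t$ times the difference of their characteristic functions. The derivative in $y$ of the transform of $G_y-G_0$ is thus
\[
-\ii\big[\chi'\{(1-y)t\}+\tfrac12\sigma^2(1-2y)t\chi\{(1-y)t\}\big]\exp\{-\sigma^2y(1-y)t^2/2\}.
\]
This is a continuous function of $y\in[0,1)$ with values in $L^2$. Hence $G_{h_j}-G_{\kappa_N}=(h_j-\kappa_N)\{\dot G+o(1)\}$.

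Put $v_j=h_j(1-h_j)$. If $v_j=0$, then $F_j=G_{h_j}$ and $d_j=0$. Otherwise $|d_j|\le\sum_l|B_{jl}|^3\le r_j\sqrt{v_j}$. So the Lyapunov ratio $\ell_j=\sum_lE|B_{jl}\eps_l|^3/(\sigma^2v_j)^{3/2}$ satisfies $\ell_j\le Kr_j/v_j\le K$. Let $x=\sigma\sqrt{v_j}\,t$. Esseen's lemma \cite[Chapter V, Lemma 1]{petrov} states that
\[
|\pi_j(t)-\exp(-x^2/2)|\le16\ell_j|x|^3\exp(-x^2/3)\qquad\text{for }|x|\le1/(4\ell_j).
\]
For other $x$ the left side is at most $2\le32\ell_j^2x^2$. In both cases it is at most $Kr_jt^2$. The transform of $F_j-G_{h_j}$ is therefore bounded by $Kr_j|t\chi(m_jt)|$. Its $L^2$ norm over $|t|>t_0$ is an arbitrarily small multiple of $r_j$ when $t_0$ is large.

For $|t|\le t_0$ we have
\[
\log\pi_j(t)=-\sigma^2v_jt^2/2+\ii\lambda_3d_jt^3/6+O(r_j^2t^4).
\]
Since $r_j\le\eta_N$, the transform on this interval equals $-\lambda_3d_jt^2\chi_*(t)/6+o(r_j)$. If $\kappa>0$, then $-t^2\chi_*(t)$ is in $L^2$ and is the transform of $G'''$. If $\kappa=0$, then $|d_j|\le r_j\sqrt{v_j}=o(r_j)$. The lemma follows. \hfill$\Box$

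\medskip
\noindent\textit{Proof of Theorem \ref{th2}.} Under (S), each $e_j$ is symmetric and $\bar\psi$ is odd, so $b^*_{ii'}=0$. Under (D), use $\sum_ju_j=0$ and integration by parts to write
\[
b^*_{ii'}=-\sum_ju_j\int\bar\psi'(F_j-G_{\kappa_N})\,dx,\qquad u=u_{ii'} .
\]
Lemma \ref{l6}, (\ref{psibar}) and the Cauchy--Schwarz inequality give $b^*_{ii'}=b_{ii'}+o(\Omega_N)$ and $b_{ii'}=O(\Omega_N)$.

Let $w=\sum_{\mathcal A}y_{ii'}u_{ii'}$, with fixed real coefficients $y$. Then $\|w\|_\infty\to0$ and $\|w\|^2\to y\tp C_{\mathcal A}y$. Under (D), also $\|Qw\|\to0$. Lemmas \ref{l3} and \ref{l4} show that $w\tp(\omega-E\omega)$ converges to $N(0,\tau^2y\tp C_{\mathcal A}y)$. The theorem follows from Theorem \ref{th1}, the Cram\'er--Wold device and Slutsky's lemma.

For alignment in the reduced model under the global null hypothesis, the same proofs apply with $P$ replaced by the reduced hat matrix and $\Delta=0$. In that case $Pu_{ii'}=0$ and $M_{ii'}P=0$. \hfill$\Box$

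\medskip
\noindent\textit{Proof of Corollary \ref{cor}.} For a given $\eps$, the statistic $T_{ii'}$ depends on the parameters only through $\mu_i-\mu_{i'}$. So the statistics of the true hypotheses are the same functions of $\eps$ as under the global null hypothesis. This is the subset pivotality of Westfall and Young \cite{wy}. It shows that the FWER is largest under the global null hypothesis.

Every subsequence has a further subsequence along which $C_N$ converges. Along it, by Theorem \ref{th2}, the maximum statistic and its normal reference variable have the same limiting distribution function. This function is continuous, so both convergences are uniform and the rejection probability tends to $\alpha$. \hfill$\Box$

\medskip
\noindent\textit{Proof of Proposition \ref{prop}.} (a) Since $|P_{jl}|\le\max_jh_j$, condition (C2) holds with $\kappa=0$. Moreover $\|Q\|\le\max_jh_j$, $\Omega_N^2\le2\sum_jh_j^2$ and $|b_{ii'}|\le|A_1|\,\|h\|$.

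(b) A nonsingular affine change of the covariates alters neither $P$ nor the $u_{ii'}$. We may thus take the covariance matrix to be the identity, with bounded means confined to the first $\min(p,g)$ coordinates. Let $V$ consist of these columns and the group indicators. Let $X_*$ consist of the other columns, which are independent of $V$.

Let $\mathcal J$ be either all rows or the rows of one pair. Let $\Pi_{\mathcal J}$ be the projection onto the columns of $X_*$ restricted to $\mathcal J$. It is uniformly distributed, and its rank is $\kappa_{\mathcal J}|\mathcal J|$ with $\kappa_{\mathcal J}$ bounded away from one. For a unit vector $y$ independent of it,
\begin{equation}\label{haar}
\Pi_{\mathcal J}y=\xi y+\sqrt{\xi(1-\xi)}\,y' .
\end{equation}
Here $\xi$ is a beta variable with mean $\kappa_{\mathcal J}$ and fluctuations of order at most $N^{-1/2}$ in every moment, and $y'$ is independently uniform on the unit sphere of $y^\perp$.

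Let $V_{\mathcal J}$ be the restriction of $V$, with null columns removed, and put $\tilde V_{\mathcal J}=(I-\Pi_{\mathcal J})V_{\mathcal J}$. By (\ref{haar}),
\[
N^{-1}\tilde V_{\mathcal J}\tp\tilde V_{\mathcal J}=(1-\kappa_{\mathcal J})N^{-1}V_{\mathcal J}\tp V_{\mathcal J}+o_p(1).
\]
Its eigenvalues stay away from zero with probability tending to one. The entries of $\tilde V_{\mathcal J}$ are uniformly $O_p(N^\delta)$ for every $\delta>0$. The vector $c_{ii'}$ is a combination of the columns of $\tilde V_{\mathcal J}$ in which the coefficients of the two indicators differ by one. Hence $u_{ii'}=N^{-1/2}\tilde V_{\mathcal J}\vartheta$ with $\vartheta=O_p(1)$, and (C3) holds in probability.

Write $\Pi$ and $\tilde V$ for the matrices belonging to all rows. Then $P-\Pi$ is the projection onto the columns of $\tilde V$, so its entries are uniformly $O_p(N^{2\delta-1})$. By (\ref{haar}), the entries of $\Pi-\kappa_NI$ are uniformly $O_p(N^{\delta-1/2})$. This gives (C2). It also shows that replacing $P$ by $\Pi$ changes $h$, $d$ and $Q$ by $o_p(1)$ in Euclidean or Frobenius norm. Make this replacement. Then (\ref{haar}) gives $E\Omega_N^2=O(1)$ and, by sign symmetry, $E\|d\|^2=O(1/N)$.

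Fix $j\ne l$ and condition on the $2\times2$ block of $\Pi$ at $\{j,l\}$. The remaining parts of rows $j$ and $l$ form a uniformly rotated pair of vectors, whose Gram matrix tends to $\kappa(1-\kappa)I$. Hence $N(Q^2)_{jl}\to\kappa^2(1-\kappa)^2$ in mean square. The entries $N(Q^2)_{jj}$ are bounded in mean square. Thus $Q^2-N^{-1}\kappa^2(1-\kappa)^2\one\one\tp$ tends to zero in probability in Frobenius norm. Since $u_{ii'}\tp\one=0$, we get $\|Qu_{ii'}\|\to0$.

It remains to treat $u_{ii'}\tp h$. Let $\tilde h$ be $h$ minus its average, so that $E\|\tilde h\|^2=O(1)$. It suffices to show that $y\tp(I-\Pi_{\mathcal J})\tilde h=o_p(1)$ for each column $y$ of $N^{-1/2}V_{\mathcal J}$, with $\tilde h$ restricted to $\mathcal J$. Changing the signs of the rows of $X_*$ at random preserves its law and leaves $\tilde h$ unchanged. Averaging over the signs, the off-diagonal part of $y\tp\Pi_{\mathcal J}\tilde h$ has conditional second moment at most $2\|y\|_\infty^2\|\tilde h\|^2=o_p(1)$. The diagonal part is $\kappa_{\mathcal J}y\tp\tilde h+o_p(1)$. Finally, $\tilde h$ is exchangeable, sums to zero and is independent of $y$. So
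\[
E\{(y\tp\tilde h)^2\mid y\}\le\|y\|^2E\|\tilde h\|^2/(N-1)=o_p(1).
\]
All conditions of Corollary \ref{cor} therefore hold uniformly on sets of designs whose probability is arbitrarily close to one. Applying the corollary to arbitrary sequences of designs from these sets proves (b).

(c) Let $n_1=n_2=n$ be a power of two. Let $X_0$ consist of $p$ nonconstant columns of a normalized Hadamard matrix of order $n$. Use the covariates $2X_0$ in group 1 and $X_0$ in group 2. The leverages are $1/n+4p/(5n)$ and $1/n+p/(5n)$, and $u_{12}$ has entries $\pm N^{-1/2}$. So (C2) with $\kappa=0$, (C3) and (D) hold, and $u_{12}\tp h=3p/(5\sqrt N)\to3t/5$.

Let $F$ be the gamma distribution with shape 3 and unit scale, centered at its mean. It has finite Fisher information. For Wilcoxon scores $\psi'=f$ and $\tau^2=1/12$, and
\[
A_1=-\int xf(x)^2dx=-\frac14\int_0^\infty(x-3)x^4\exp(-2x)\,dx=\frac3{32}.
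\]
By Theorem \ref{th2}, the limiting mean is $\sqrt{12}\,(3/32)(3t/5)=9\sqrt3\,t/80$. \hfill$\Box$

\end{document}
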